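# ONLINE DECISION MAKING WITH COVARIATES: OPTIMAL RATES WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real-time decision can be prepared by solving an optimization problem offline at $n$ covariate values and predicting the solution at a new one. For a $q$ times differentiable objective with $d_x$ covariates, an optimality gap of order $n^{-2(q-1)/d_x}$ is known when the objective is strongly convex and the solution is interior. We give an algorithm that observes only the $n$ optimal solutions and needs neither assumption. With any prescribed probability, it attains the same rate on an arbitrary compact feasible set wherever the objective grows quadratically away from its minimizer. This covers almost every linear perturbation of every smooth objective. We also determine the optimal rates under flatter growth, and under no growth condition at all. The algorithm attains all of these rates without knowing the growth.

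## 1 INTRODUCTION

Many decisions must be made as soon as some covariates, such as a patient's record or the state of a road network, are observed. If decisions are evaluated by a slow simulation model, no time is left for optimization. The offline-simulation-online-application framework of Hong and Jiang (2019) therefore moves all simulation to an earlier stage. One may learn the objective function in that stage (Hannah et al. 2010), or learn from optimal solutions (Keslin et al. 2022). Bertsimas and Koduri (2022) study both approaches and prove convergence for convex problems.

Luo et al. (2024) derive rates for the second approach. With $n$ exact solutions, $d_x$ covariates and $d_\theta$ decision variables, they bound the optimality gap by $O(d_\theta^2n^{-2/d_x})$ for the nearest neighbor predictor. Their main theorem gives $O(d_\theta^2n^{-2\nu/d_x})$ for kernel ridge regression, where the kernel smoothness $\nu$ is at most $q-1$. Lin et al. (2025) extend the analysis to inexact solutions. Both papers assume strong convexity and interior solutions, so that the optimal solution is a smooth function of the covariates.

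Without these assumptions the optimal solution need not be smooth. It jumps when two local minima exchange roles. Even under quadratic growth it can be as rough as any Lipschitz function $\phi$: minimizing $|x-a|^2$ over the decisions $(a,\phi(a))$ gives $(x,\phi(x))$.

In this paper we use the observed solutions to infer local polynomial models of the objective, which remains smooth. Suppose that at the observed covariates the objective exceeds its minimum by at least $\mu|\theta-\theta^*|^\gamma$, where $0\le\mu\le1$ and $\gamma\ge2$. For every compact feasible set and every covariate distribution, we show that with probability $1-\alpha$ the gap is at most a constant times

$$\varepsilon_n(\mu,\gamma)=\min\Big\{n^{-2/d_x},\ \big(\mu^{-q}\,n^{-2(q-1)/d_x}\big)^{1/(\gamma-1)}\Big\}.\tag{1}$$

This is optimal in both $n$ and $\mu$. The case $\gamma=2$ gives the best rate of Luo et al. (2024), and the case $\mu=0$ gives their nearest neighbor rate. Under their assumptions, our algorithm attains their best rate at every covariate value. For a fixed semialgebraic feasible set, a bounded covariate density and growth of order $\gamma<q$ everywhere, the rate improves to $n^{-\gamma(q-1)/((\gamma-1)d_x)}$, which is again optimal.

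Several of our tools come from earlier work. Inferring an objective from its minimizers is inverse optimization (Keshavarz et al. 2011; Bertsimas et al. 2015; Besbes et al. 2025), and Gollapudi et al. (2021) use centers of John ellipsoids for unknown linear objectives. Lemma 2 is the support-constraint argument of Calafiore and Campi (2005). Lemma 1 uses the parametrization of Minty (1962). Its exponent is familiar from the approximation of convex bodies (Dudley 1974) and of solution paths (Giesen et al. 2012). Lemma 4 combines Taylor approximation with semialgebraic geometry in the manner of Yomdin and Comte (2004). The genericity of quadratic growth is also known; see Drusvyatskiy et al. (2016). To our knowledge, the resulting rates for learning from minimizers alone are new.

Section 2 describes the problem and the algorithm. Section 3 proves the upper and lower bounds, and Section 4 concludes.

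## 2 PROBLEM SETTINGS AND ALGORITHMS

We consider the problem $\min_{\theta\in\Theta}f(\theta,x)$ for $x\in\mathscr X$. The feasible set $\Theta$ and the distribution $\pi$ of the covariate vector $X$ are known, and $f$ is unknown. An offline solve at $x$ returns a global minimizer $\theta^*(x)$ and nothing else. Ties, here and in the algorithm, may be broken by any Borel rule. The optimality gap of a decision $\theta$ is

$$\Delta(\theta;x)=f(\theta,x)-f(\theta^*(x),x),$$

and the gap of a predictor $\hat\theta$ is $\Delta(x)=\Delta(\hat\theta(x);x)$.

We write $d=d_x$ and $s=q-1$, where the integer $q\ge2$ is the smoothness of $f$. The norm $|\cdot|$ is Euclidean, and derivatives are measured in the induced multilinear norm. Constants $C,c>0$ do not depend on $n$ and may change from line to line.

### 2.1 Partition of the Covariate Space

Let $\mathcal M$ be the set of $\xi\in L^2(\pi;\mathbb R^d)$ with $|\xi|\le\sqrt d+1$ and

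$$(x-x')^\top(\xi(x)-\xi(x'))\ge0\quad\text{for }\pi\otimes\pi\text{-almost all }(x,x').$$

Given a finite Borel partition $\mathcal Q$ of $\mathscr X$, draw $X\sim\pi$, and then draw $X'$ from $\pi$ conditioned on the cell containing $X$. Define

$$\ell_{\mathcal Q}(\xi)=\mathbb E\big[(X-X')^\top(\xi(X)-\xi(X'))\big].$$

A *$\delta$-design* is a random partition $\mathcal Q$ with finitely many possible values, each having at most $C_d\delta^{-d}$ cells of diameter at most $\delta$, such that

$$\mathbb E\,\ell_{\mathcal Q}(\xi)\le\delta^2\quad\text{for all }\xi\in\mathcal M.\tag{2}$$

Lemma 1 shows that a $\delta$-design exists, with $C_d$ depending only on $d$. If $\pi$ has a bounded density, an ordinary grid can be used instead (Remark 1).

### 2.2 Local Inverse Optimization

Fix an anchor $x_0\in\mathscr X$, and let $\theta_0=\theta^*(x_0)$. Let $\mathcal P$ be the space of polynomials in $(\theta,x)$ of degree at most $s$, and let $D=\dim\mathcal P$. Define the tolerance

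$$e(\theta,\theta')=|\theta-\theta'|\,\big(\delta+|\theta-\theta_0|+|\theta'-\theta_0|\big)^s.$$

A solve at $x$ determines the closed convex set of polynomials for which $\theta^*(x)$ is nearly optimal:

$$H(x)=\big\{P\in\mathcal P:\ P(\theta,x)-P(\theta^*(x),x)\ge-2e(\theta,\theta^*(x))\text{ for all }\theta\in\Theta\big\}.$$

Let $H_0$ consist of the polynomials whose derivatives of orders $0,\dots,s$ at $(\theta_0,x_0)$ have norm at most 2.

Minimizers do not identify the objective, and an arbitrary consistent polynomial may understate the cost of a wrong decision. We therefore select a central one.

### 2.3 Algorithm Procedure

Fix points $y_1,\dots,y_J\in\mathscr X$ that are unisolvent for polynomials in $x$ of degree at most $s-1$. Note that $J\le D$.

**Algorithm 1** Offline Simulation.

*Input:* the number of solves $n$, the smoothness $q$, and a level $\alpha\in(0,1)$.

Set $K=\lceil(D+2)^2/\alpha\rceil$, define $\delta$ by $C_d\delta^{-d}(K+1+D)=n$, and draw a $\delta$-design. For each cell:

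1. Draw $x_0,x_1,\dots,x_K$ independently from $\pi$ conditioned on the cell. If the cell has probability zero, take any points in it.
2. Add the stencil points $x_0+\delta(y_l-x_0)/(2\sqrt d)$, $l=1,\dots,J$.
3. Solve the problem at all these points. Let $\theta_i=\theta^*(x_i)$ and $R=\max_{1\le i\le K}|\theta_i-\theta_0|$.
4. Let $V$ be the intersection of $H_0$ with the sets $H(\cdot)$ of all these points. Let $E$ be the ellipsoid of largest volume in $V$, and let $\bar P$ be its center.

*Output:* $(\theta_0,R,\bar P)$ for each cell.

**Algorithm 2** Online Application.

*Input:* the observed covariates $x$, and $(\theta_0,R,\bar P)$ for the cell containing $x$.

*Output:* $\hat\theta(x)=\theta_0$ if $R>\delta^{2/q}$, and otherwise

$$\hat\theta(x)\in\arg\min_{\theta\in\Theta}\big\{\bar P(\theta,x)+3^q|\theta-\theta_0|^q\big\}.\tag{3}$$

The offline stage uses at most $n$ solves, and $\delta\asymp n^{-1/d}$. We assume throughout that $n$ is large enough that $\delta\le1$. The online stage uses no simulation. Our results count solves, and do not bound the arithmetic needed to compute the design, the ellipsoids or (3).

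## 3 RATE OF CONVERGENCE AND PREDICTION INTERVAL OF OPTIMALITY GAP

Unless stated otherwise, probabilities refer jointly to the offline randomness and to an independent $X\sim\pi$.

### 3.1 Rate of Convergence

We need two conditions.

**Condition 1** The set $\mathscr X\subset[-1,1]^{d_x}$ is compact and convex with nonempty interior. The set $\Theta\subset[-1,1]^{d_\theta}$ is compact and nonempty.

**Condition 2** The function $f$ is $q$ times continuously differentiable in $(\theta,x)$ on a neighborhood of $[-1,1]^{d_\theta+d_x}$. On this cube, its derivatives of orders $0,\dots,q$ have norm at most 1.

Joint smoothness is also assumed by Lin et al. (2025), and is needed for the implicit function argument of Luo et al. (2024). The bound 1 is only a normalization, because multiplying $f$ by a positive constant changes neither the data nor the algorithm.

**Lemma 1** *Under Condition 1, a $\delta$-design exists for every $\pi$ and every $\delta\in(0,1]$.*

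*Proof.* First fix $\xi\in\mathcal M$ and let $y(x)=x+\xi(x)$. Expanding the square gives, for almost all pairs,

$$|y(x)-y(x')|^2\ge\max\big\{|x-x'|^2,\ 4(x-x')^\top(\xi(x)-\xi(x'))\big\}.\tag{4}$$

Tile $\mathbb R^d$ by half-open cubes of diameter $\delta$. For each pair of cubes $S,S'$, form the set $\{x\in\mathscr X\cap S:y(x)\in S'\}$.

Since $y$ is bounded, only $O(\delta^{-d})$ cubes $S'$ occur. By (4), for each $S'$ only $O(1)$ cubes $S$ give a set of positive probability. Merge the null sets inside each $S$ into one cell. The resulting partition has at most $C_d\delta^{-d}$ cells of diameter at most $\delta$, and (4) gives $\ell_{\mathcal Q}(\xi)\le\delta^2/4$.

It remains to remove the dependence on $\xi$. The set $\mathcal M$ is bounded, closed and convex in $L^2(\pi;\mathbb R^d)$, so it is weakly compact. Each $\ell_{\mathcal Q}$ is a bounded linear functional. The weakly open sets $\{\ell_{\mathcal Q}<\delta^2\}$ cover $\mathcal M$, so those of finitely many partitions $\mathcal Q_1,\dots,\mathcal Q_k$ do.

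The image of $\mathcal M$ under $(\ell_{\mathcal Q_1},\dots,\ell_{\mathcal Q_k})$ is thus a compact convex set disjoint from $[\delta^2,\infty)^k$. A separating hyperplane has a nonnegative normal. Normalizing it gives probabilities on $\mathcal Q_1,\dots,\mathcal Q_k$ that satisfy (2). □

Our first theorem extends the nearest neighbor rate to all smooth problems.

**Theorem 1** *Under Conditions 1–2, a $\delta$-design satisfies $\mathbb E\,\Delta(\theta^*(X');X)\le\delta^2$. Hence solving at one random point per cell, and reusing that solution throughout the cell, gives $\mathbb E\,\Delta(X)\le Cn^{-2/d_x}$ with $C$ depending only on $d_x$.*

*Proof.* Let $\xi(x)=x-\nabla_xf(\theta^*(x),x)$, where $\nabla_x$ is the partial gradient. Write $\theta=\theta^*(x)$ and $\theta'=\theta^*(x')$. Taylor's theorem in the covariates gives

$$\begin{aligned}\Delta(\theta';x)+\Delta(\theta;x')&=[f(\theta',x)-f(\theta',x')]+[f(\theta,x')-f(\theta,x)]\\&\le(x-x')^\top(\xi(x)-\xi(x')).\end{aligned}\tag{5}$$

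Both gaps are nonnegative, so $\xi\in\mathcal M$. The claim follows from (2). □

For faster rates we use the local models. In a given cell, let $T\in\mathcal P$ be the Taylor polynomial of $f$ at $z_0=(\theta_0,x_0)$. Since $|\nabla(f-T)(z)|\le|z-z_0|^s$,

$$|(f-T)(\theta,x)-(f-T)(\theta',x)|\le e(\theta,\theta')\quad\text{whenever }|x-x_0|\le\delta.\tag{6}$$

Thus $T$ satisfies the inequalities defining $H(x)$ with slack at least $\delta^s|\theta-\theta^*(x)|$. It is therefore an interior point of $H(x)$, and also of $H_0$. In particular, $V$ is a convex body containing $T$.

We use John's theorem in the following form (John 1948; Ball 1992). A convex body $V\subset\mathbb R^D$ contains a unique ellipsoid $E$ of largest volume. If $\bar P$ is its center, then $V\subset\bar P+D(E-\bar P)$. Moreover, there are at most $D(D+3)/2$ contact points in $\partial E\cap\partial V$ such that $E$ is the largest ellipsoid in every convex body that contains $E$ and has these points on its boundary.

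The inclusion and the symmetry of $E$ about $\bar P$ give

$$T=(D+1)\bar P-DP'\quad\text{for some }P'\in E.\tag{7}$$

**Lemma 2** *Under Conditions 1–2, with probability at least $1-\alpha/2$, the cell containing $X$ satisfies $E\subset H(X)$ and $|\theta^*(X)-\theta_0|\le R$.*

*Proof.* Condition on the partition, the cell and $x_0$, and put $x_{K+1}=X$. Then $x_1,\dots,x_{K+1}$ are independent and identically distributed.

Let $V^+=V\cap H(X)$. Call $i\in\{1,\dots,K+1\}$ essential if omitting $H(x_i)$ from the intersection defining $V^+$ changes its largest ellipsoid. Each of John's contact points for $V^+$ lies on the boundary of one of the finitely many intersected sets. Select one such set for each contact point. Omitting an unselected set leaves all the contact points on the boundary, so at most $D(D+3)/2$ indices are essential. If $K+1$ is not essential, then $E\subset V^+\subset H(X)$.

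In addition, at most one index is a strict maximizer of $|\theta^*(x_i)-\theta_0|$. By exchangeability, the failure probability is at most

$$\frac{D(D+3)/2+1}{K+1}\le\frac\alpha2.\qquad\square$$

**Lemma 3** *Assume Conditions 1–2. Let $x$ lie in a cell with $E\subset H(x)$, and let $\hat\theta$ solve (3). Put $r=\delta+|\theta^*(x)-\theta_0|$ and $u=|\hat\theta-\theta^*(x)|$. Then*

$$u\le3r\quad\text{and}\quad\Delta(\hat\theta;x)\le C_1r^su,\qquad\text{where }C_1=(D+1)(q+1)3^q.$$

*Proof.* Write $\theta^*=\theta^*(x)$ and $t=|\hat\theta-\theta_0|$, so that $u\le t+r$. Let $e=e(\hat\theta,\theta^*)=u(t+r)^s$.

The linear functional $a(P)=P(\hat\theta,x)-P(\theta^*,x)$ is at least $-2e$ on $E$. Together with the optimality of $\hat\theta$ in (3), this gives

$$-2e\le a(\bar P)\le3^q\big(|\theta^*-\theta_0|^q-t^q\big).\tag{8}$$

Hence $3^q(t^q-r^q)\le2(t+r)^q$. If $t>2r$, this would imply $\frac34\,3^q\le2(3/2)^q$, which is false for $q\ge2$. So $t\le2r$, $u\le3r$ and $e\le3^sr^su$.

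By (8) and the convexity of $|\cdot|^q$, we also have $a(\bar P)\le q3^qr^su$. Now (6) and (7) yield

$$\Delta(\hat\theta;x)\le a(T)+e\le(D+1)a(\bar P)+(2D+1)e\le C_1r^su.\qquad\square$$

**Definition 1** For $\gamma\ge2$, the growth constant $\mu_\gamma(x)$ is the largest $\mu\in[0,1]$ such that $\Delta(\theta;x)\ge\mu|\theta-\theta^*(x)|^\gamma$ for all $\theta\in\Theta$.

If $\mu_\gamma(x)\ge\mu>0$, Lemma 3 gives $\mu u^{\gamma-1}\le C_1r^s$, and therefore

$$\Delta(\hat\theta;x)\le C_1^2\,\big(r^{s\gamma}/\mu\big)^{1/(\gamma-1)}.\tag{9}$$

We can now state the main theorem. When $\mu=0$, the second entry in (1) is read as $+\infty$.

**Theorem 2** *Under Conditions 1–2, with probability at least $1-\alpha$, Algorithms 1–2 satisfy*

$$\Delta(X)\le C\,\varepsilon_n(\mu_\gamma(X),\gamma)\quad\text{simultaneously for all }\gamma\ge2.$$

*In particular,*

$$\Delta(X)\le C\min\big\{n^{-2/d_x},\ \mu_2(X)^{-q}\,n^{-2(q-1)/d_x}\big\}.$$

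*The constant depends only on $d_x,d_\theta,q$ and $\alpha$. For fixed $d_x$ and $q$, it is at most polynomial in $d_\theta$ and $1/\alpha$.*

*Proof.* Let $x_0,\dots,x_K$ be the random points of the cell containing $X$. Each pair $(X,x_i)$ has the distribution of $(X,X')$. Put $A=2(K+1)/\alpha$. By Theorem 1 and Markov's inequality,

$$\sum_{i=0}^K\Delta(\theta_i;X)\le A\delta^2\tag{10}$$

with probability at least $1-\alpha/2$. We work on the intersection of this event with that of Lemma 2.

If $R>\delta^{2/q}$, the output is $\theta_0$, and $\Delta(X)\le A\delta^2$. Otherwise $r\le\delta+R\le2\delta^{2/q}$, and Lemma 3 gives $\Delta(X)\le3C_1r^q\le C\delta^2$. This proves the first bound in (1).

For the second bound, fix $\gamma$ with $\mu=\mu_\gamma(X)>0$, and let $h=(A\delta^2/\mu)^{1/\gamma}\ge\delta$. By (10), every $\theta_i$ is within $h$ of $\theta^*(X)$. Thus $r\le2h$ and $R\le2h$.

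If $R\le\delta^{2/q}$, then (9) gives

$$\Delta(X)\le C_1^2(4A)^s\,\big(\mu^{-q}\delta^{2s}\big)^{1/(\gamma-1)}.$$

If $R>\delta^{2/q}$, then $2h>\delta^{2/q}$. Raising this to the power $q\gamma$ gives $\delta^{2\gamma-2}\le(2^\gamma A)^q\mu^{-q}\delta^{2s}$. Hence

$$\Delta(X)\le A\delta^2\le A(4A)^q\,\big(\mu^{-q}\delta^{2s}\big)^{1/(\gamma-1)}.$$

Finally, substitute $\delta=(C_d(K+1+D)/n)^{1/d}$ and note that $D\le(d_x+d_\theta+1)^s$. □

It follows that the rate of Luo et al. (2024) holds for typical smooth problems, whether or not they are convex.

**Corollary 1** *Assume Conditions 1–2. For Lebesgue-almost every $b\in\mathbb R^{d_\theta}$ there is a constant $C_b$, independent of $n$, such that the objective $f(\theta,x)+b^\top\theta$ satisfies*

$$\Pr\big\{\Delta(X)\le C_b\,n^{-2(q-1)/d_x}\big\}\ge1-2\alpha.$$

*Proof.* Fix $x$. The function $w(b)=\min_{\theta\in\Theta}\{f(\theta,x)+b^\top\theta\}$ is concave and Lipschitz. By the theorem of Alexandrov (1939), it has a second-order expansion at almost every $b$.

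At such a point the minimizer is $\theta^*=\nabla w(b)$, and for some $L>0$,

$$w(b+v)\ge w(b)+v^\top\theta^*-L|v|^2\quad\text{for all }v.$$

The expansion gives this for small $v$, and the Lipschitz property gives it for the rest. Therefore, for $\theta\in\Theta$,

$$f(\theta,x)+b^\top\theta\ge w(b+v)-v^\top\theta\ge w(b)+v^\top(\theta^*-\theta)-L|v|^2.$$

Maximizing over $v$ gives quadratic growth with constant $1/(4L)$.

The pairs $(x,b)$ with quadratic growth form a countable union of closed sets, so Fubini's theorem applies. For almost every $b$, we obtain $\mu_2(X)>0$ almost surely. Choose $\mu>0$ with $\Pr\{\mu_2(X)<\mu\}\le\alpha$, rescale the objective to meet Condition 2, and apply Theorem 2. □

In the original setting, the same algorithm needs no exceptional event.

**Theorem 3** *Assume Conditions 1–2. Suppose that for every $x\in\mathscr X$, the function $f(\cdot,x)$ is strongly convex on $\Theta$ and $\theta^*(x)$ is interior. Then $\sup_{x\in\mathscr X}\Delta(x)=O(n^{-2(q-1)/d_x})$, uniformly over all outcomes of Algorithm 1.*

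*Proof.* Here constants may depend on $f$. By the implicit function theorem, $\theta^*$ is $s$ times continuously differentiable. Hence all solutions associated with a cell are within $C\delta$ of $\theta_0$. Since the gradient vanishes at $\theta^*(x)$, it suffices to show that $|\hat\theta(x)-\theta^*(x)|\le C\delta^s$.

Suppose that (3) is used, and let $t=|\hat\theta-\theta_0|$. From $\bar P\in H(x_0)$ and the optimality of $\hat\theta$,

$$\bar P(\hat\theta,x_0)-\bar P(\theta_0,x_0)\ge-2t(\delta+t)^s,\qquad \bar P(\hat\theta,x)-\bar P(\theta_0,x)\le-3^qt^q.$$

The left sides differ by at most $C\delta t$. So $3^qt^s\le2^s(\delta^s+t^s)+C\delta$, and $t\le C\delta^{1/s}$. This settles the case $q=2$, where the output $\theta_0$ is also accurate enough.

Let $q\ge3$ and let $\delta$ be small. Then $R\le\delta^{2/q}$, so (3) is used. We establish two properties of every $P\in V$.

First, let $G(x)=\nabla_\theta P(\theta^*(x),x)$. Because the solutions are interior, the constraints $H(\cdot)$ give $|G|\le C\delta^s$ at the stencil points. Within distance $\delta$ of $x_0$, the function $G$ differs by $O(\delta^s)$ from a polynomial of degree $s-1$. The stencil is a translate of a fixed unisolvent set scaled by $\delta$. Therefore $|G|\le C\delta^s$ on the whole cell.

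Second, add the inequalities of $H(x_0)$ at $\theta=\theta_0\pm\delta v$ for a unit vector $v$. Taylor's theorem then gives $\nabla^2_\theta P(\theta_0,x_0)\succeq-C\delta I$.

By (7), $\bar P=(T+DP')/(D+1)$ with $P'\in V$. The second property and the strong convexity of $f$ show that $\nabla_\theta^2\bar P\succeq cI$ within distance $C\delta^{1/s}$ of $z_0$. The function minimized in (3) is thus strongly convex on a ball containing $\hat\theta$ and $\theta^*(x)$. By the first property, its gradient at $\theta^*(x)$ is $O(\delta^s)$. Its value at $\hat\theta$ is no larger than at $\theta^*(x)$, so $|\hat\theta-\theta^*(x)|\le C\delta^s$. □

For $\gamma>2$, Theorem 2 can be improved if the feasible set is fixed and semialgebraic, that is, a finite union of sets defined by polynomial equations and inequalities.

**Condition 3** The set $\Theta$ is semialgebraic, and $\pi$ has a bounded density. For some $2\le\gamma<q$ and $\mu>0$, we have $\mu_\gamma(x)\ge\mu$ for all $x\in\mathscr X$.

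Under this condition $\theta^*$ need not be Lipschitz, but it has bounded variation.

**Lemma 4** *Under Conditions 1–3, the total variation of $\theta^*$ along any line segment in $\mathscr X$ is bounded by a constant depending only on $\Theta,d,q,\gamma$ and $\mu$.*

*Proof.* Adding the growth inequalities at $x$ and $x'$, and bounding the mixed second derivative, gives $2\mu|\theta^*(x)-\theta^*(x')|^{\gamma-1}\le|x-x'|$. Parametrize the segment by arc length $t$. The curve $z(t)=(\theta^*(t),t)$, which has $p=d_\theta+1$ coordinates, is then Hölder continuous.

Call a function $g$ *$\eta$-monotone* on an interval if, for one choice of sign, $\pm(g(t')-g(t))\ge-\eta$ whenever $t<t'$.

*Step 1: local structure.* Let $I$ be an interval on which $z$ has diameter at most $r$. Fix $t_0\in I$, and let $T$ be the Taylor polynomial of $f$ of degree $s$ at the corresponding point. Let $\vartheta(t)$ be the lexicographically smallest minimizer of $T(\cdot,t)$ over $\{\theta\in\Theta:|\theta-\theta^*(t_0)|\le r\}$. For $t\in I$,

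$$\mu|\vartheta(t)-\theta^*(t)|^\gamma\le\Delta(\vartheta(t);t)\le(2r)^s|\vartheta(t)-\theta^*(t)|.$$

So $|\vartheta-\theta^*|\le Cr^\beta$ on $I$, where $\beta=s/(\gamma-1)>1$.

The functions $\vartheta$ form a semialgebraic family, indexed by $r$, $\theta^*(t_0)$ and the coefficients of $T$. In a semialgebraic family of functions of one variable, each member is monotone between a uniformly bounded number of breakpoints (van den Dries 1998, Chapter 3).

Since $z$ is continuous, $I$ splits into at most $m_0$ closed intervals on which every coordinate of $z$ is $\eta(r)$-monotone. Here $\eta(r)=Cr^\beta$, and $m_0$ does not depend on $I$, $r$ or $f$.

*Step 2: refinement.* Let $r_k=r_0(4m_0)^{-k}$. As $\beta>1$, we can fix $r_0$ so small that $2p\,\eta(r_k)\le r_{k+1}/4$ for all $k$.

We build nested partitions of the segment. On each interval of the $k$th partition, $z$ will have diameter at most $r_k$ and $\eta(r_k)$-monotone coordinates. Let $N_k$ be the number of intervals, and let $L_k$ be the sum of the $\ell_1$ norms of the increments of $z$ over them. Hölder continuity and Step 1 give an initial partition with bounded $N_0$ and $L_0$.

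Consider an interval of the $k$th partition whose increment has $\ell_1$ norm $\lambda$. If it is cut into $l$ pieces, approximate monotonicity shows that the norms of their increments sum to at most

$$\lambda+2p\,\eta(r_k)\,l.\tag{11}$$

Cut the interval each time $z$ reaches distance $r_{k+1}/2$ from its value at the previous cut. By (11), $(l-1)r_{k+1}/2\le\lambda+lr_{k+1}/4$, so $l\le2+4\lambda/r_{k+1}$. Then apply Step 1 to each piece. This defines the next partition, and

$$N_{k+1}\le m_0\big(2N_k+4L_k/r_{k+1}\big),\qquad L_k\le L_{k+1}\le L_k+2p\,\eta(r_k)N_{k+1}.$$

*Step 3: summation.* Put $b_k=r_kN_k$. Then $b_{k+1}\le b_k/2+4m_0L_k$, so $b_{k+1}\le b_0+8m_0L_k$. Consequently,

$$b_0+L_{k+1}\le\big(1+Cr_k^{\beta-1}\big)(b_0+L_k).$$

The infinite product of these factors converges, so $L_k$ is bounded. The mesh sizes tend to zero and $z$ is continuous. Its total variation is therefore at most $\sup_kL_k$. □

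**Theorem 4** *Under Conditions 1–3, with probability at least $1-\alpha$, Algorithms 1–2 satisfy*

$$\Delta(X)\le C\,n^{-\frac{\gamma(q-1)}{(\gamma-1)d_x}}.$$

*The constant depends only on $\Theta,d_x,q,\gamma,\mu,\alpha$ and the density bound.*

*Proof.* Integrating Lemma 4 over the lines parallel to a vector $v$ gives

$$\int_{\mathscr X\cap(\mathscr X-v)}|\theta^*(x+v)-\theta^*(x)|\,dx\le C|v|.$$

Call a cell heavy if its probability is at least $\alpha\delta^d/(4C_d)$. The other cells have total probability at most $\alpha/4$. On heavy cells, $(X,X')$ has joint density at most $C\delta^{-d}$, and $|X-X'|\le\delta$. Hence

$$\mathbb E\big[|\theta^*(X)-\theta^*(X')|\,\mathbf 1_{\text{heavy}}\big]\le C\delta^{-d}\int_{|v|\le\delta}|v|\,dv\le C\delta.$$

By Markov's inequality, $\sum_{i=0}^K|\theta_i-\theta^*(X)|\le C\delta$ with probability at least $1-\alpha/2$. On this event $r$ and $R$ are at most $C\delta$.

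Since $q>2$, rule (3) is then used for all small $\delta$. Lemma 2 and (9) give $\Delta(X)\le C\delta^{s\gamma/(\gamma-1)}$. The gap is bounded, so enlarging $C$ covers the remaining $\delta$. □

**Remark 1** If $\pi$ has a bounded density, a grid of cubes of diameter $\delta$ can replace the $\delta$-design in Theorems 2–4. Only (10) used property (2). For the map $\xi$ in (5), the function $v^\top\xi$ is nondecreasing in direction $v$ and bounded by $C|v|$. Thus $\int_{\mathscr X\cap(\mathscr X-v)}v^\top(\xi(x+v)-\xi(x))\,dx\le C|v|^2$. The heavy-cell argument then gives (10), with a constant that depends on the density bound.

### 3.2 Optimality of the Rates

In this subsection a procedure may know $\Theta$, $\pi$, $\mu$ and $\gamma$. It may randomize and choose its $n$ solves adaptively.

**Theorem 5** *Fix $d_x$, $q\ge2$ and $\gamma\ge2$. There is $c>0$ such that the following hold for every $n$ and every procedure.*

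*(a) Let $m=\lceil\max(q,\gamma)/2\rceil$ and $0<\mu\le c$. There is a problem satisfying Conditions 1–2, with $d_\theta=(m+1)d_x+1$ and $\mu_\gamma(X)\ge\mu$ almost surely, for which*

$$\Pr\{\Delta(X)\ge c\,\varepsilon_n(\mu,\gamma)\}\ge1/4.$$

*(b) Let $\gamma<q$ be rational, and let $\Theta=\{(u,|u|^\gamma):|u|\le1\}$. There is a problem satisfying Conditions 1–3, with $\mu=c$ and density bound $2^{d_x}$, for which*

$$\Pr\Big\{\Delta(X)\ge c\,n^{-\frac{\gamma(q-1)}{(\gamma-1)d_x}}\Big\}\ge1/4.$$

*Proof.* In this proof let $\delta=1/\lceil(2n)^{1/d}\rceil$. Divide $\mathscr X=[0,1]^d$ into cubes of side $\delta$, with centers $a_j$ indexed by $j\in\{0,\dots,\delta^{-1}-1\}^d$. Let $\pi$ be uniform on the union of the middle cubes $\{|x-a_j|_\infty\le\delta/4\}$.

We construct problems indexed by signs $\omega_j=\pm1$, in which the decision has a coordinate $u$. They have two properties:

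- A solve in cube $j$ returns an answer that depends on no sign except $\omega_j$.
- On the $j$th middle cube, every decision with $\omega_ju\le0$ has at least the asserted gap.

These properties suffice. Draw the signs independently and uniformly. With probability at least $1/2$, the vector $X$ falls in a cube that was never queried. Its sign is then independent of the decision, so the gap occurs with conditional probability at least $1/2$. Some fixed choice of signs therefore gives probability at least $1/4$.

Let $\chi$ be smooth and compactly supported, with $\chi(u)=u$ for $|u|\le1$. In any dimension, let $\psi$ be smooth with values in $[0,1]$, equal to 1 on $\{|y|_\infty\le1/4\}$, and supported in $\{|y|_\infty<1/2\}$.

*(a)* For $\kappa\in(0,1]$, define

$$h=\min\big\{(\delta^2/\kappa)^{1/\gamma},\ \delta^{2/q}\big\},\qquad u_0=\min\big\{h,\ (h^s/\kappa)^{1/(\gamma-1)}\big\},\qquad\epsilon=h^su_0.$$

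Then $\kappa h^\gamma\le\delta^2$ and $\kappa u_0^\gamma\le\epsilon\le\delta^2$. If the first entry defines $h$, then $\epsilon=(\kappa^{-q}\delta^{2s})^{1/(\gamma-1)}$. Otherwise $u_0=h$ and $\epsilon=\delta^2$.

The discrete Hilbert curve gives an injection $\Gamma:\{0,\dots,\delta^{-1}-1\}\to\mathbb Z^m$ with $\Gamma(0)=0$ and

$$|\Gamma(i)-\Gamma(i')|\le C_m|i-i'|^{1/m}$$

(Gotsman and Lindenbaum 1996). Put $t_j=(h/C_m)(\Gamma(j_1),\dots,\Gamma(j_d))$. Since $h\delta^{-1/m}\le1$, these points lie in $[-1,1]^{md}$.

Let $\Theta$ consist of the points $(a_j,t_j,\pm u_0)$, and define

$$F(a,t,u;x)=|x-a|^2-h^q\chi(u/h)\sum_j\omega_j\,\psi\big(C_m(t-t_j)/h\big).$$

The summands have disjoint supports, so the derivatives of $F$ up to order $q$ are bounded by a constant. Dividing $F$ by this constant gives $f$.

On $\Theta$ we have $F(a_j,t_j,u;x)=|x-a_j|^2-\omega_jh^su$. Thus $(a_j,t_j,\omega_ju_0)$ is optimal throughout cube $j$, and we let the solver return it.

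Let $x$ be in the $j$th middle cube, and measure gaps by $F$. Reversing the sign of $u$ moves the decision by $2u_0$ and costs $2\epsilon\ge2\kappa u_0^\gamma$. Choosing an index $j'$ with $|j-j'|=k\ge1$ costs at least $\delta^2k^2/2$. It moves the decision by at most $\delta k+Chk^{1/m}$, and

$$\kappa\big(\delta k+Chk^{1/m}\big)^\gamma\le C\delta^2k^2,$$

because $\delta k\le\sqrt d$, $\kappa h^\gamma\le\delta^2$ and $\gamma\le2m$.

So $f$ satisfies $\mu_\gamma(x)\ge c'\kappa$ for a constant $c'>0$, and every nonoptimal decision has gap at least $c'\epsilon$. Taking $\kappa=\mu/c'$ proves (a).

*(b)* Write the decision as $(u,w)$. For a small constant $c'>0$, let

$$g(x)=c'\delta^s\sum_j\omega_j\psi\big((x-a_j)/\delta\big),\qquad F(u,w;x)=w-g(x)\,\delta\chi(u/\delta).$$

Again a constant multiple of $F$ satisfies Condition 2.

On the part of $\Theta$ with $|u|\le\delta$, we have $F=|u|^\gamma-gu$. Its minimizer is $u^*=\operatorname{sgn}(g)(|g|/\gamma)^{1/(\gamma-1)}\in[-\delta,\delta]$, and its minimum is nonpositive. By the uniform convexity of $|u|^\gamma$, the gap on this part is at least $c|u-u^*|^\gamma$.

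For $|u|>\delta$, we have $F\ge|u|^\gamma/2$ and $|u-u^*|\le2|u|$, so the same growth bound holds. The map $u\mapsto(u,|u|^\gamma)$ is Lipschitz, which gives Condition 3.

On the $j$th middle cube, every decision with $\omega_ju\le0$ has gap at least $c|u^*|^\gamma\ge c\,\delta^{s\gamma/(\gamma-1)}$. □

**Remark 2** For $q>3$, an exceptional event is unavoidable once constraints may bind, even under strong convexity. Any fixed design of $n$ points misses a ball of radius $\rho\asymp n^{-1/d}$ centered at some $\bar x\in\mathscr X$. Take $\Theta=[0,1]$ and $f=(\theta-g(x))^2$, up to normalization. The choices $g=-|x-\bar x|^2$ and $g=\rho^2-|x-\bar x|^2$ both return 0 at every design point. For one of them, the gap at $\bar x$ is at least $\rho^4/4\asymp n^{-4/d}$.

### 3.3 Prediction Interval

Luo et al. (2024) report the interval $[0,\Delta_{1-\alpha}]$, where $\Delta_{1-\alpha}$ is the $1-\alpha$ quantile of $\Delta(X)$ for the fitted predictor. Our results bound its length.

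Suppose that $\mu_\gamma(X)\ge\mu$ almost surely, and run Algorithm 1 at level $\alpha\alpha'$, where $\alpha'\in(0,1)$. Apply Markov's inequality to the failure probability in Theorem 2, conditional on the offline data. With probability at least $1-\alpha'$ over the offline stage,

$$\Delta_{1-\alpha}\le C\,\varepsilon_n(\mu,\gamma).$$

Theorem 4 transfers in the same way. Given the offline data the predictor is deterministic, so the order-statistic estimate of $\Delta_{1-\alpha}$ in Luo et al. (2024) applies unchanged.

## 4 CONCLUSIONS

The rate $n^{-2(q-1)/d_x}$ does not require a smooth optimal solution. With any prescribed probability, it can be attained from observed minimizers alone under quadratic growth, on any compact feasible set and without convexity. The same algorithm adapts to flatter minima and attains $n^{-2/d_x}$ on every smooth problem. These rates match the lower bounds of Theorem 5.

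Some questions remain. We do not improve the factor $d_\theta^2$ of Luo et al. (2024), and problem (3) may be expensive on a complicated feasible set. Theorem 5(a) uses a decision dimension larger than the covariate dimension and a feasible set that varies with $n$. For a fixed semialgebraic feasible set with $\gamma\ge q$, we have not determined the optimal exponent.
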